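# Balanced at Every Level: Near-Maximum-Entropy Hierarchies of Connected Clusters via Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Entropy-rate clustering grows a forest in a data graph and rewards balance through the entropy of the cluster sizes. We ask how balanced a hierarchy of forests can be. We prove that every connected graph, with any positive probability distribution on its vertices, has one spanning tree and one ordering of its edges that serve all cluster counts. For every $K$, deleting the first $K-1$ edges leaves clusters whose entropy is within 6.3 bits of the best partition of the graph into $K$ connected clusters. For the uniform distribution, the construction takes $O(|E|\log|V|)$ arithmetic operations. A loss of 0.1 bit is unavoidable in general, while the greedy algorithm of entropy-rate clustering can lose almost all of $\log_2K$ bits at any positive balancing weight. Our guarantee concerns the balancing term. It extends to hierarchies that start from prescribed connected groups of at most $c$ vertices, at a further cost of $\log_2c$ bits.

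**Index Terms**—hierarchical clustering, balanced connected partition, entropy, spanning tree, load balancing

## 1 Introduction

Many applications need clusters that are connected in a data graph and similar in size. The two demands conflict: a path can be divided evenly, but a star cannot. The achievable balance therefore depends on the graph and on the number of clusters.

Liu, Tuzel, Ramalingam, and Chellappa [1] measure balance by the entropy of the cluster membership distribution. They combine it with the entropy rate of a random walk and maximize the sum greedily, one edge at a time. For a fixed balancing weight, the forests visited by their algorithm form a hierarchy.

Their construction raises a question. *Can one hierarchy be almost as balanced as the graph allows, at every level?* Each merge is permanent, and a spanning tree discards most of the edges that an optimal partition might use. One might expect the loss to accumulate over the levels. We show that it is bounded by an absolute constant.

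### 1.1 Related Work

#### 1.1.1 Information-theoretic approaches

The closest result is due to Cicalese, Gargano, and Vaccaro [2]. They show that maximizing the entropy of $K$ unconstrained groups is strongly NP-hard, and that Huffman merging comes within 0.08608 bit of the optimum for every $K$. This answers our question for complete graphs. Cole and Karloff [3] compute maximum-entropy summaries of a rooted tree, which form a different family of partitions and need not be nested. For general graphs, we know of no earlier constant additive guarantee in polynomial time, even for one $K$.

#### 1.1.2 Balanced connected partitions

Casel et al. [4] give 3-approximations for minimizing the heaviest part and for maximizing the lightest part of a connected $K$-partition. These treat one $K$ at a time and control one extreme part. They identify separators that leave only small components as the obstruction to balance. Our upper bound uses the same kind of obstruction.

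#### 1.1.3 Hierarchical approximation

Dasgupta and Long [5] and Lin et al. [6] build hierarchies that are within a constant factor of optimal at each level for metric objectives. Arutyunova and Röglin [7] determine the best factors for radius and diameter. Our question is the analogue for entropy under connectivity constraints.

#### 1.1.4 Load balancing

Sending each job to its least loaded admissible machine is a classical rule [8]. Bilò et al. [9] prove that greedy assignment is 4-competitive for Nash social welfare with linear latencies. For identical machines, this amounts to a loss of two bits of load entropy. In our setting the jobs are nested subtrees, and moving one can disconnect another. We also borrow the heavy-child decomposition [10] and the Lagrangian treatment of the cluster count [11].

### 1.2 Contributions

- We construct, for every connected graph with positive vertex masses, a hierarchy within 6.3 bits of the maximum entropy at all levels (Theorem 2).
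- We show that the greedy algorithm of [1] has no such guarantee, even on trees (Theorem 1).
- We show that prescribing connected groups of at most $c$ vertices adds at most $\log_2c$ bits to the loss (Theorem 3), and that this term is necessary.

Section 2 fixes notation and Section 3 states the problem. Section 4 presents the algorithm, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the supplementary material.

## 2 Preliminaries

**Graph and masses:** Let $G=(V,E)$ be connected, with $n\ge2$ vertices. Each vertex has a mass $p(v)>0$, and $p(V)=1$. The setting of [1] is the uniform case $p(v)=1/n$. We write $N(D)$ for the vertices outside $D$ that have a neighbor in $D$.

**Entropy:** The clusters of $A\subseteq E$ are the $N_A$ connected components of $(V,A)$. With $\phi(a)=a\ln a$ and $\phi(0)=0$, the membership entropy is

$$H(Z_A)=-\sum_{\text{clusters }S}\phi(p(S)).\tag{1}$$

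Formulas are in nats, and one bit is $\ln2$ nats. For $a,a_i\ge0$ and $Q,c_i>0$, we use the tangent and log-sum inequalities

$$\phi(a)\ge a\ln Q+a-Q,\tag{2}$$

$$(a_1+a_2)\ln\frac{a_1+a_2}{c_1+c_2}\le a_1\ln\frac{a_1}{c_1}+a_2\ln\frac{a_2}{c_2}.\tag{3}$$

**Entropy-rate clustering:** Given uniform masses and edge weights $w_{ij}\ge0$, the objective of [1] is $\mathcal H(A)+\lambda\mathcal B(A)$. Here $\mathcal H$ is the entropy rate, which is nondecreasing in $A$, and $\mathcal B(A)=H(Z_A)-N_A$. Put $J(a,b)=\phi(a+b)-\phi(a)-\phi(b)$. Expanding the definitions, an edge $ij$ between clusters of $n_i$ and $n_j$ vertices has gain

$$\frac{J(w_{ij},s_i)+J(w_{ij},s_j)}{w_T}+\lambda\Big(1-\frac{J(n_i,n_j)}n\Big),\tag{4}$$

where $s_i$ is the total weight of the other unselected edges at $i$, and $w_T$ is twice the total edge weight. The greedy algorithm adds such an edge of largest gain until $K$ clusters remain. The function $J$ vanishes if either argument is zero. Otherwise it is positive and strictly increasing in each argument.

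**Depth-first tree:** Fix a depth-first search tree of $G$ with root $r$ and parent map $\mathrm{par}$. Let $D_v$ consist of $v$ and its descendants, and let $b_v=p(D_v)$. Each non-leaf $v$ designates a child $\bar v$ with the largest $b$ as *heavy*. All other non-root vertices are *light*. We use three facts.

- **(F1)** $N(D_u)$ consists of proper ancestors of $u$.
- **(F2)** A light vertex $u$ has $b_u\le b_{\mathrm{par}(u)}/2$.
- **(F3)** For $0<s\le1$, at most $1/s-1$ light vertices have $b_u\ge s$.

The first two are standard. For (F3), the vertices with $b_v\ge s$ form a rooted subtree with at most $1/s$ leaves. It contains the heavy child of each of its non-leaves, so it has one light vertex fewer than it has leaves.

## 3 Problem Formulation

### 3.1 Balanced Hierarchies

Let $H_K^*=\max\{H(Z_A):A\subseteq E,\ N_A=K\}$. A *hierarchy* is a chain of forests $\emptyset=A_n\subset\dots\subset A_1\subseteq E$ with $N_{A_K}=K$. Its *loss* is $\max_K\,(H^*_K-H(Z_{A_K}))$.

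The $\frac12$-approximation bound of [1] does not control the loss. For uniform masses and $N_A=K$,

$$\mathcal B(A)-\mathcal B(\emptyset)=n-K-\ln n+H(Z_A).$$

Only the last term depends on the choice of $A$, and it is negligible in this sum when $n\gg K$. In fact, the greedy algorithm can lose nearly all of it.

**Theorem 1:** For every $K\ge2$, $\lambda>0$, and $\varepsilon>0$, there is a tree with uniform masses and positive edge weights such that $H_K^*=\ln K$, while every run of the greedy algorithm returns $H(Z_A)<\varepsilon$.

In this tree, a thin spine links many large stars. The balancing term postpones merges with the stars until the spine is a single cluster, which must then absorb most of them. Part A of the supplementary material gives the details.

### 3.2 Separator Bound

To bound $H_K^*$, we charge $\tau>0$ for each cluster. A *$\tau$-certificate* consists of a nonempty set $X\subseteq V$, weights $\omega:X\to[0,\infty)$, and a partition of $V\setminus X$ into *pieces* $D$ with $p(D)\le\tau$ and $N(D)\subseteq X$.

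Let $g(b)=\ln b+\tau/b-1$. This function decreases on $(0,\tau]$ to $g(\tau)=\ln\tau$. Define the *prices*

$$\psi(v)=\begin{cases}\ln(\tau+\omega(v)),&v\in X,\\ \min\{g(p(D)),\ \min_{x\in N(D)}\psi(x)\},&v\text{ in a piece }D.\end{cases}\tag{5}$$

Every price is at least $\ln\tau$. The *value* of the certificate is

$$W=\sum_vp(v)\psi(v)+1-\omega(X).\tag{6}$$

**Lemma 1:** For every $\tau$-certificate and every $A\subseteq E$, we have $\tau N_A-H(Z_A)\ge W$.

The minimum in (5) reflects the two options of a connected cluster that meets a piece. It can stay inside the piece, or it can pass through a neighbor in $X$. See Part B for the proof.

## 4 Optimization and Implementation

### 4.1 Load Balancing

For each $\tau<1$, the set $\{v:b_v>\tau\}$ is a separator whose pieces are subtrees. We spread these subtrees over their neighbors, for all $\tau$ in one pass.

Start with loads $L(x)=p(x)$, and process the light vertices $u$ in nondecreasing order of $b_u$. Choose a *host* $x_u\in N(D_u)$ of smallest current load, and an edge $z_ux_u$ with $z_u\in D_u$. Add $b_u$ to $L(x_u)$, and record the new load as $h_u$.

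**Lemma 2:** Every light vertex satisfies $h_u\le b_{\mathrm{par}(u)}$.

The subtrees are nested, so the loads count the same mass repeatedly. Lemma 2, proved in Part C, limits this effect. Subtrees strictly inside the pieces at scale $\tau$ occupy only the first $\tau$ units of any load.

### 4.2 Rewiring and Scoring

To use the edge $z_ux_u$, we must preserve the tree path from $u$ to $z_u$. We therefore classify the light vertices from the root downward. A light vertex $u$ is *pinned* if $z_t\in D_u$ for some free proper ancestor $t$, and is *free* otherwise.

For free $u$, set $f_u=z_ux_u$ and $\rho(u)=x_u$. For every other $u\ne r$, let $f_u$ be its parent edge and set $\rho(u)=\mathrm{par}(u)$.

By (F1), $\rho$ is the parent map of an auxiliary tree $T'$ rooted at $r$, whose edges need not lie in $E$. Let $D'_v$ be the vertex set of the subtree of $v$ in $T'$, and let $b'_v=p(D'_v)$. Then $D'_v\subseteq D_v$.

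For heavy $u$, let $I_u=(b'_{\bar u},b'_u]$, with $b'_{\bar u}=0$ if $u$ is a leaf. Let $d_u$ be the largest number $2^j$, $j\in\mathbb Z$, with an integer multiple in $I_u$. Define the scores

$$\sigma_u=\begin{cases}b_u\max\{1,\ 1+\ln\frac{h_u}{8b_u}\},&u\text{ light},\\ d_u/8,&u\text{ heavy}.\end{cases}\tag{7}$$

Light scores estimate the benefit of separating a subtree from its host. Heavy scores divide long paths evenly. From Lemma 2, $1+\ln a\le a$, and $d_u\le b'_u$, we obtain

$$b_u\le\sigma_u<b_{\mathrm{par}(u)}\ \ (u\text{ light}),\qquad\sigma_u<b_u\ \ (u\text{ heavy}).\tag{8}$$

**Algorithm 1:** Construction of the hierarchy.

1. Compute a depth-first tree and its heavy children.
2. Choose the hosts of the light vertices, smallest subtree first.
3. Determine the free vertices, the edges $f_u$, and the scores $\sigma_u$.
4. Sort the non-root vertices by decreasing score, breaking ties arbitrarily.
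5. At level $K$, call the first $K-1$ of them *cut* and the others *kept*. Set $A_K=\{f_u:u\text{ kept}\}$.

**Lemma 3:** Each vertex has at most one pinned child. The clusters of $A_K$ are the components of $T'$ after deleting the edges $u\rho(u)$ of the cut vertices. In particular, the sets $A_K$ form a hierarchy.

This lemma, proved in Part D, lets us carry out the analysis in $T'$.

### 4.3 Approximation Bound

Put $\gamma=\ln(17+8e)+\frac{17}{24}<4.366$, which is less than 6.3 bits.

**Lemma 4:** For every $2\le K\le n$, there are $\tau>0$ and a $\tau$-certificate of value $W$ such that $\tau K-H(Z_{A_K})\le W+\gamma$.

The charge $\tau$ is the smallest score of a cut vertex, and the weights come from the loads. Part E contains the proof. Our main result follows.

**Theorem 2:** For every connected graph with positive vertex masses summing to one, Algorithm 1 returns a hierarchy with

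$$H(Z_{A_K})\ge H_K^*-\gamma\qquad\text{for all }1\le K\le n.$$

*Proof:* Both entropies vanish for $K=1$. Otherwise, apply Lemma 1 to the certificate of Lemma 4 and an optimal edge set with $K$ clusters. This gives $\tau K-H(Z_{A_K})\le W+\gamma\le\tau K-H_K^*+\gamma$. ∎

### 4.4 Prescribed Edges

Algorithm 1 does not use the similarities $w_{ij}$. It can, however, complete an initial grouping that does, such as an early stage of entropy-rate clustering.

**Theorem 3:** Let $F\subseteq E$ be a forest whose clusters have at most $c$ vertices each. Running Algorithm 1 after contracting these clusters yields forests $F=A_{N_F}\subset\dots\subset A_1$ with $N_{A_K}=K$ and

$$H(Z_{A_K})\ge H_K^*-\gamma-\ln c\qquad\text{for all }1\le K\le N_F.$$

Here $H_K^*$ is the optimum in $G$, with no obligation to contain $F$.

*Proof:* Give each contracted vertex the mass of its cluster. For $K\ge2$, take the certificate of Lemma 4 in the contracted graph. Expand $X$ and the pieces back to $G$, and give weight $\omega(x)/c$ to each vertex represented by $x\in X$. The result is a $\tau$-certificate of $G$. Its total weight is no larger, and each price falls by at most $\ln c$. Its value is thus at least $W-\ln c$, and Lemma 1 applies as before. ∎

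By monotonicity, these forests also satisfy $\mathcal H(A_K)\ge\mathcal H(F)$.

### 4.5 Efficient Implementation

We count arithmetic operations, comparisons, floors, and logarithms at unit cost. Let $\ell=\log_2(1/\min_vp(v))$, so $\ell\ge\log_2n$.

A host is found by scanning the edges incident to $D_u$. By (F2), each vertex lies in at most $\ell$ sets $D_u$ with $u$ light, so all scans cost $O(|E|\ell)$. Pinning takes linear time, because only the lowest free ancestor can pin a vertex (Part D). Since $I_u$ has length at least $p(u)$, each $d_u$ is found in $O(\ell)$ halvings. With sorting, the ordered edge list costs $O(|E|\ell)$ operations. For uniform masses this is $O(|E|\log n)$.

## 5 Examples

**Some loss is unavoidable.** Consider a path with masses $(5,3,3,5)/16$. If level two deletes an end edge, its entropy is below 0.897 bit, while the optimum is one bit. If it deletes the middle edge, level three has masses $(5,3,8)/16$ and entropy below 1.478 bits. The partition $(5,6,5)/16$ has more than 1.579 bits. Every hierarchy thus loses over 0.1 bit, so the constant of [2] does not extend to general graphs.

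**The depth-first tree alone fails.** Take the complete bipartite graph with $K$ hubs, $M\gg K$ other vertices, and uniform masses. Then $H_K^*\to\ln K$ as $M\to\infty$. A depth-first search from a hub attaches $M-K+1$ leaves to the last hub. Any $K$-partition of that tree has entropy tending to zero. Algorithm 1 instead distributes the light leaves evenly among the hubs.

**The term $\ln c$ is necessary.** Take a path of $K$ hubs, each with $M$ leaves, and uniform masses. Then $H_K^*=\ln K$. Suppose $c$ divides $K$, and let $F$ join the hubs in consecutive runs of $c$. If $A\supseteq F$ has $K$ clusters, at most $K/c$ contain hubs and the others are single leaves. Hence $H(Z_A)\le\ln K-\ln c+o(1)$ as $M\to\infty$.

## 6 Summary

Requiring connected clusterings to be nested costs only a constant amount of membership entropy, and a hierarchy with this guarantee can be found quickly. The best universal constant lies between 0.1 and 6.3 bits. We have not determined it, and our bound is informative only when $H_K^*>\gamma$, which requires $K\ge79$. We also leave open the same question for Rényi entropies, including the mass of the largest cluster.

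## References

[1] M.-Y. Liu, O. Tuzel, S. Ramalingam, and R. Chellappa, "Entropy-rate clustering: Cluster analysis via maximizing a submodular function subject to a matroid constraint," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 36, no. 1, pp. 99–112, 2014.

[2] F. Cicalese, L. Gargano, and U. Vaccaro, "Bounds on the entropy of a function of a random variable and their applications," *IEEE Trans. Information Theory*, 2018. arXiv:1712.07906.

[3] R. Cole and H. Karloff, "Fast algorithms for constructing maximum entropy summary trees," arXiv:1404.5660, 2014.

[4] K. Casel, T. Friedrich, D. Issac, A. Niklanovits, and Z. Zeif, "Balanced crown decomposition for connectivity constraints," arXiv:2011.04528, 2020.

[5] S. Dasgupta and P. M. Long, "Performance guarantees for hierarchical clustering," *J. Computer and System Sciences*, 2005.

[6] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson, "A general approach for incremental approximation and hierarchical clustering," *SIAM J. Computing*, 2010.

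[7] A. Arutyunova and H. Röglin, "The price of hierarchical clustering," arXiv:2205.01417, 2022.

[8] Y. Azar, J. Naor, and R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, 1995.

[9] V. Bilò, G. Monaco, L. Moscardelli, and C. Vinci, "Nash social welfare in selfish and online load balancing," arXiv:2007.08263, 2020.

[10] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Computer and System Sciences*, 1983.

[11] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation," *J. ACM*, 2001.

## Supplementary Material

### A. Proof of Theorem 1

Let $M\ge3$ be a multiple of $K$. Take a path of $M$ vertices, the *spine*. Join each spine vertex by a *rung* to the center of its own star with $M$ leaves. Rungs have weight $\delta$, and all other edges have weight one. Dividing the spine evenly shows that $H_K^*=\ln K$.

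First let $\delta=0$. Consider any state in which no rung is selected and the spine is not one cluster. A rung joins a spine cluster of size $a$ to a star cluster of size $b$, and its first term in (4) is zero. Some other edge has strictly larger gain:

- If the star has at least two unselected leaf edges, each has a positive first term, and $J(1,b)\le J(a,b)$.
- Otherwise $b\ge M$. Some spine edge joins the spine cluster to a cluster of size $a'<M$, and $J(a,a')<J(a,b)$.

There are finitely many states, and the gains are continuous in $\delta$. These strict comparisons therefore persist for small $\delta>0$. Hence no rung is selected before the spine is one cluster.

Without rungs there are more than $K$ clusters, so the output contains a rung and thus the whole spine. Each of its other $K-1$ clusters lies in one star and has mass below $1/M$. Using $-\phi(a)\le1-a$ for the spine's cluster, we get

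$$H(Z_A)\le(K-1)(1+\ln M)/M,$$

which is below $\varepsilon$ for large $M$. ∎

### B. Proof of Lemma 1

We show that every cluster $S$, of mass $a$, satisfies

$$\phi(a)+\tau\ge\sum_{v\in S}p(v)(\psi(v)+1)-\omega(S\cap X).$$

Summing over the clusters then proves the lemma.

If $S$ avoids $X$, it lies in one piece $D$. Then $\phi(a)+\tau=a(g(a)+1)\ge a(g(p(D))+1)$, which suffices by (5).

Otherwise put $Q=\tau+\omega(S\cap X)$. By connectivity, $S$ contains a vertex of $N(D)$ for each piece $D$ that it meets. Thus $\psi\le\ln Q$ on $S$, and (2) gives the claim. ∎

### C. Proof of Lemma 2

Let $R(v)$ be the sum of $b_u$ over the unprocessed light children $u$ of $v$. We maintain $L(v)+R(v)\le b_v$ for all $v$. This holds initially.

Suppose $u$ is processed, and let $v=\mathrm{par}(u)$. Since $v$ is a candidate host, the values just before this step satisfy

$$h_u\le L(v)+b_u\le L(v)+R(v)\le b_v.$$

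If $x_u=v$, then $L(v)+R(v)$ is unchanged. Otherwise it decreases, and $x=x_u$ is a proper ancestor of $v$ by (F1). The new load of $x$ is $h_u\le b_v\le b_{\bar x}$, while $R(x)\le b_x-b_{\bar x}$. The invariant is preserved in both cases. ∎

### D. Proof of Lemma 3

If $t$ is free, no other vertex on the depth-first tree path from $t$ to $z_t$ is free. Hence a vertex can be pinned only by its lowest free ancestor. Two pinned siblings would be pinned by the same $t$, and their disjoint subtrees would both contain $z_t$. This is impossible.

Now let $t$ be free and kept. By (8), every $v\in D_t\setminus\{t\}$ has $\sigma_v<b_{\mathrm{par}(v)}\le b_t\le\sigma_t$ and is kept. The path from $t$ to $z_t$ thus consists of parent edges of kept vertices that are not free. These edges belong to both $A_K$ and $\{u\rho(u):u\text{ kept}\}$. Replacing $z_tx_t$ by $tx_t$ for all kept free $t$ therefore preserves the components.

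So $A_K$ has $K$ components and at most $n-K$ edges, which makes it a forest. The sets $A_K$ are nested by construction. ∎

### E. Proof of Lemma 4

Let $\tau$ be the smallest score of a cut vertex. Kept vertices have score at most $\tau$, and $0<\tau<1$ by (8). Put $X=\{v:b_v>\tau\}$, which contains $r$.

Call $t\notin X$ a *head* if $\mathrm{par}(t)\in X$. The sets $D_t$ of the heads partition $V\setminus X$, and they are valid pieces by (F1). For $x\in X$, define

$$q(x)=p(x)+\sum_{\text{light heads }t:\ x_t=x}b_t,\qquad\omega(x)=q(x)/8.$$

The pieces are disjoint, so $q(X)\le1$. Therefore

$$W\ge\sum_vp(v)\psi(v)+\tfrac78.\tag{9}$$

**Step 1: Loads and prices.** We claim that, for a light head $t$ and any $x\in N(D_t)$,

$$h_t\le2\tau+q(x),\qquad\text{and hence}\qquad\ln(h_t/8)\le\psi(x).\tag{10}$$

A vertex $u$ processed before $t$ has $b_u\le b_t\le\tau$. Either $u$ is a head, or $h_u\le b_{\mathrm{par}(u)}\le\tau$ by Lemma 2. Vertices of the second kind add at most $\tau$ in total to $L(x)$, since the load is at most $\tau$ after the last of them is added. The initial load and the heads contribute at most $q(x)$. Thus $L(x)\le\tau+q(x)$ just before $t$ is processed. The choice of host gives $h_t\le L(x)+b_t$, proving (10).

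**Step 2: Two kinds of clusters.** By Lemma 3, each cluster is a subtree of $T'$ whose top is $r$ or a cut vertex. Call a cut vertex $t$ *detached* if $b_t<\tau$. Clusters whose top is not detached are *regular*.

By (8), a detached $t$ is a light head, and all other vertices of $D_t$ are kept. Its cluster is therefore $D'_t$. From $\sigma_t\ge\tau>b_t$ and (7), we get $\ln(h_t/8)\ge g(b_t)\ge\ln\tau$. With (10), this gives, for detached $t$,

$$\psi=g(b_t)\text{ on }D_t,\qquad q\ge6\tau\text{ on }N(D_t).\tag{11}$$

For a kept light head $t$, the inequality $\sigma_t\le\tau$ gives $\ln(h_t/8)\le g(b_t)$. With (10), this yields

$$\ln(h_t/8)\le\psi\text{ on }D_t.\tag{12}$$

**Step 3: There are at most $5/(4\tau)$ regular clusters.** By (F3), at most $1/\tau$ of them have the root or a light vertex on top. It remains to count the heavy cut vertices.

Let $s$ be the smallest integer power of two with $s\ge8\tau$, and put $k(v)=\lfloor b'_v/s\rfloor$. A heavy cut vertex $u$ has $d_u\ge s$, so $I_u$ contains a multiple of $s$. Hence $k(u)>k(\bar u)$, where $k(\bar u)=0$ for a leaf $u$.

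The differences $k(v)-\sum_{y:\rho(y)=v}k(y)$ are nonnegative integers with sum $k(r)\le1/s$. So at most $1/s$ vertices have a positive difference. A heavy cut vertex $u$ with difference zero has a $T'$-child $y\ne\bar u$ with $k(y)\ge1$. This child is light and has $b_y\ge s$, so (F3) allows at most $1/s$ such $u$. In total there are at most $2/s\le1/(4\tau)$ heavy cut vertices.

**Step 4: The cost of a regular cluster.** Let $\tilde\psi=\ln\tau$ on the pieces of detached heads, and $\tilde\psi=\psi$ elsewhere. Then $\tilde\psi\ge\ln\tau$ everywhere. With $C=17+8e$, we claim that every regular cluster $S$ satisfies

$$\phi(p(S))\le\sum_{v\in S}p(v)(\tilde\psi(v)+\ln C).\tag{13}$$

This is clear if $p(S)\le\tau$. Otherwise the top $x$ of $S$ lies in $X$. Let $S_1$ be the part of $S$ in the $T'$-subtrees of the heavy child and the pinned child of $x$, when these exist. Let $S_2=S\setminus S_1$.

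*The part $S_1$.* A kept pinned child $u$ contributes mass at most $b_u\le\sigma_u\le\tau$. Next, follow heavy children from $x$ as long as they are kept, obtaining $v_1,\dots,v_j$. If $j=0$, the heavy child contributes nothing. Otherwise it contributes at most $b'_{v_1}-b'_{\bar v_j}$, the length of the interval $I_{v_1}\cup\dots\cup I_{v_j}$.

Each $d_{v_i}$ is at most $8\tau$, so this interval contains no multiple of the power of two in $(8\tau,16\tau]$. Its length is thus at most $16\tau$. Hence $p(S_1)\le17\tau$, and

$$p(S_1)\ln\frac{p(S_1)}{17}\le\sum_{v\in S_1}p(v)\tilde\psi(v).\tag{14}$$

*The part $S_2$.* It consists of $x$ and the sets $D'_{u_1},\dots,D'_{u_m}$, where the $u_i$ are the kept free vertices with host $x$, in processing order. These subtrees lie wholly in $S$, as shown in Part D. The partial sums $a_i=p(x)+b'_{u_1}+\dots+b'_{u_i}$ satisfy $a_i\le h_{u_i}$. Since $\phi'(a)=\ln(ea)$ is increasing,

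$$\phi(p(S_2))\le p(x)\ln p(x)+\sum_ib'_{u_i}\ln(eh_{u_i}).$$

We have $\ln(p(x)/8)\le\tilde\psi(x)$ because $p(x)\le q(x)$. We also have $\ln(h_{u_i}/8)\le\tilde\psi$ on $D'_{u_i}$. Indeed, $b_{u_i}\le\sigma_{u_i}\le\tau$, so $u_i\notin X$. If $u_i$ is a head, (12) applies, and otherwise $h_{u_i}\le\tau$ by Lemma 2. Therefore

$$p(S_2)\ln\frac{p(S_2)}{8e}\le\sum_{v\in S_2}p(v)\tilde\psi(v).\tag{15}$$

Adding (14) and (15) and applying (3) proves (13).

**Step 5: The cost of the detached pieces.** For detached $t$, the vertices of $D_t\setminus D'_t$ lie in regular clusters. Summing $\phi(p(S))+\tau$ over all clusters and using Step 3, (11), and (13), we obtain

$$\tau K-H(Z_{A_K})\le\sum_vp(v)\psi(v)+\ln C+\tfrac54+\sum_{t\text{ detached}}\Delta_t,\tag{16}$$

where

$$\Delta_t=\phi(b'_t)+\tau+(b_t-b'_t)\ln(C\tau)-b_t\,(g(b_t)+\ln C).$$

Since $\phi(b'_t)\le b'_t\ln b_t$ and $\ln C\ge1$,

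$$\Delta_t\le(b_t-b'_t)\ln\frac{\tau}{b_t}+b_t-b'_t\ln C\le(b_t-b'_t)\ln\frac{e\tau}{b_t}.$$

Let $U_t$ be the set of free vertices $u\in D_t\setminus\{t\}$ with $x_u\notin D_t$. Following $\rho$ from any vertex of $D_t\setminus D'_t$, we leave $D_t$ at a vertex of $U_t$. Thus $b_t-b'_t\le\sum_{u\in U_t}b_u$. Lemma 2 gives $h_u\le b_t<\tau$ for $u\in U_t$, so

$$\Delta_t\le\sum_{u\in U_t}\int_{h_u-b_u}^{h_u}\ln\frac{e\tau}{\xi}\,d\xi.$$

Sum over $t$ and group the terms by host. The sets $U_t$ are disjoint. For a fixed host, the intervals $(h_u-b_u,h_u]$ are distinct increments of its load, so they are disjoint subsets of $(0,\tau]$. Each host thus contributes at most $\int_0^\tau\ln(e\tau/\xi)\,d\xi=2\tau$.

The host of $u\in U_t$ lies in $N(D_t)$, so $q(x_u)\ge6\tau$ by (11). As $q(X)\le1$, there are at most $1/(6\tau)$ such hosts. Hence $\sum_t\Delta_t\le\frac13$.

Combining this with (9) and (16) gives

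$$\tau K-H(Z_{A_K})\le W-\tfrac78+\ln C+\tfrac54+\tfrac13=W+\gamma.\qquad∎$$
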